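# Easy and Hard Values of k in Minimal Multiple Generalization of Affine Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-minimal multiple generalization ($k$-mmg) is a most specific covering of a sample by at most $k$ descriptions. Arimura, Shinohara and Otsuki compute it in polynomial time for every fixed $k$, assuming efficient single generalization and efficient listing of partial covers. We ask how the complexity depends on $k$ when the second assumption fails. We settle this for affine patterns, which describe words of a common length over a fixed finite field $\mathbb F_q$. A $k$-mmg is polynomial time computable if some affine space over $\mathbb F_q$ has an irredundant cover by exactly $k$ affine subspaces, and it is NP-hard to compute for every other $k$. Unless $\mathrm P=\mathrm{NP}$, the complexity is therefore not monotone in $k$: over $\mathbb F_5$, the hard values are exactly $2,3,4$ and $7$. We also show that, for every $q$ and every $k\ge2$, unions of at most $k$ affine pattern languages cannot be identified from positive data with consistent and conservative polynomial time updating, unless $\mathrm P=\mathrm{NP}$.

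## 1 Introduction

Plotkin's least generalization [Plo70] covers a sample by one term. Arimura, Shinohara and Otsuki [ASO93] study coverings by at most $k$ descriptions in an abstract generalization system. Their algorithm needs a procedure for single generalization. It also needs a complete set of partial covers, that is, a list of all the maximal proper parts of the sample that one description can cut out. When both are available, every fixed $k$ is tractable.

What happens when the first is available and the second is not? One might expect a threshold, with $k=1$ easy and every larger $k$ hard, as in the consistency problem for $k$-term DNF [PV88]. We show that the answer can be quite different.

We take tuples of constants and variables over a finite field $\mathbb F_q$, and allow addition in the entries. Least generalization is then Gaussian elimination, but a sample may have exponentially many maximal partial covers. For samples whose words have a common length, we prove a dichotomy. The $k$-mmg problem is polynomial time solvable if $k$ is the size of an irredundant cover of an affine space over $\mathbb F_q$, and NP-hard otherwise. For the first prime fields it reads as follows, all other values of $k$ being tractable.

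| $q$ | values of $k$ for which $k$-mmg is NP-hard |
|---|---|
| 2 | none |
| 3 | 2 |
| 5 | 2, 3, 4, 7 |
| 7 | 2, 3, 4, 5, 6, 9, 10 |

For every $q$, the values $k\ge2q-1$ are tractable. Below that bound, the tractable values are determined by the sizes of minimal blocking sets in projective spaces over $\mathbb F_q$. We know of no earlier classification of multiple generalization by the value of $k$.

The same construction shows that neither compactness nor the hypothesis on partial covers can be removed from the inference theorems of [ASO93], unless $\mathrm P=\mathrm{NP}$.

Section 2 defines affine patterns and recalls the framework. Section 3 studies the sizes of irredundant covers, and Section 4 gives the algorithm. Section 5 constructs hard samples. Section 6 proves the dichotomy, and Section 7 treats inference and samples of mixed lengths.

## 2 Affine patterns and multiple generalization

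Fix a prime power $q$. A *sample* is a nonempty set $S\subseteq\mathbb F_q^n$, and $\|S\|=n|S|$. The length $n$ is part of the input. Until Section 7, all the words of a sample have the same length.

**Definition 1** An *affine pattern* is a sequence of $n$ affine forms over $\mathbb F_q$, such as $(x,\,y,\,x+y+1,\,0)$. A substitution replaces variables by affine forms, and $p\le p'$ means that $p=p'\theta$ for some substitution $\theta$. The language $L(p)$ is the set of ground instances of $p$.

The languages are exactly the *flats*, that is, the nonempty affine subspaces of $\mathbb F_q^n$. If $L(p)\subseteq L(p')$, an affine right inverse of $p'$ gives a substitution showing $p\le p'$. So we identify a pattern with its flat. The least generalization of $S$ is its affine hull $\langle S\rangle$. Hulls, intersections and inclusions of flats are computed by Gaussian elimination, as in Karr's analysis of programs [Kar76].

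**Definition 2** ([ASO93]) A *multiple description* is a set $P$ of pairwise incomparable flats, and $L(P)$ is their union. We write $Q\sqsubseteq P$ if each member of $Q$ lies in a member of $P$. A *$k$-mmg* of $S$ is a $\sqsubseteq$-minimal multiple description $P$ with $|P|\le k$ and $S\subseteq L(P)$.

An arbitrary set of flats stands for the set of its maximal members. For $F\in P$, let $S|F$ be the set of words of $S$ lying in no other member of $P$. A covering $P$ of $S$ is *reduced* if every $S|F$ is nonempty. Every $k$-mmg is reduced.

The results of [ASO93] use three conditions.

**Condition 1** Inclusion of languages implies subsumption of descriptions.

**Condition 2** (Compactness) A language contained in a union of at most $k$ languages is contained in one of them.

**Condition 3** A covering description can be refined to a minimal one in polynomial time. Moreover, one can list in polynomial time refinements of it that realize all maximal proper subsets of $S$ of the form $S\cap L(p)$.

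For efficient systems, Conditions 1 and 3 give a polynomial time $k$-mmg algorithm [ASO93, Theorem 8]. Such an algorithm, with Conditions 1 and 2, gives polynomial time inference of unions [ASO93, Theorem 5 and Corollary 9].

**Fact 1** Affine patterns satisfy Condition 1. They satisfy Condition 2 exactly when $k<q$, since a proper subflat of $F$ has at most $|F|/q$ points and $q$ parallel hyperplanes cover the space.

They violate Condition 3. Let $S$ consist of the words with at most two nonzero letters. Every hyperplane $H$ through the origin is the hull of $S\cap H$. This gives $(q^n-1)/(q-1)$ distinct maximal proper subsets of $S$.

The next two lemmas are essentially Claim 3 and Lemmas 6 and 7 of [ASO93], where the tightening step is credited to Wright [Wri89]. We include the short proofs.

**Lemma 1** *Let $P$ be a reduced covering of $S$ with $|P|\le k$. Then $P$ fails to be a $k$-mmg iff, for some $F\in P$, the set $S|F$ is covered by at most $k-|P|+1$ proper subflats of $F$.*

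*Proof.* Putting such subflats in place of $F$ gives a strictly smaller covering with at most $k$ members.

Conversely, let $Q\sqsubseteq P$ cover $S$, with $|Q|\le k$ and $P\not\sqsubseteq Q$. For $F\in P$, let $Q_F$ consist of the members of $Q$ that meet $S|F$. Each of them lies in $F$ and in no other member of $P$. Hence the sets $Q_F$ are nonempty and disjoint, and $|Q_F|\le k-|P|+1$. Some $F\in P$ is not in $Q$, and then $Q_F$ consists of proper subflats of $F$. □

Let $NF(P,S)$ be the result of going through $P$ once and replacing each $F$ by $\langle S|F\rangle$, computed from the current $P$.

**Lemma 2** *If $P$ is a reduced covering of $S$ with exactly $k$ members, then $NF(P,S)$ is a $k$-mmg of $S$.*

*Proof.* Each step preserves the covering. The members only shrink, so the sets $S|F$ only grow. At the end, there are still $k$ members and each satisfies $F=\langle S|F\rangle$. No single proper subflat of $F$ covers $S|F$, so Lemma 1 applies. □

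## 3 Irredundant covers

By Lemma 2, it is enough to find a reduced covering that uses the whole budget $k$. A failure of compactness can supply one.

**Definition 3** A cover of $\mathbb F_q^d$ by flats is *irredundant* if each member has a *private point*, one that lies in no other member. Let $I_q$ be the set of sizes of irredundant covers of the spaces $\mathbb F_q^d$, $d\ge0$.

**Lemma 3** *The set $I_q$ contains $1$ and every $k\ge2q-1$. It contains no $k$ with $1<k<q$.*

*Proof.* The space covers itself, and the last statement follows by counting points.

For $1\le b\le q$, cover $\mathbb F_q^2$ by $q-2$ vertical lines, $q-b$ horizontal lines and the $2b$ remaining points. This cover is irredundant and has $2q-2+b$ members. So $I_q$ contains the $q$ consecutive integers starting at $2q-1$.

Finally, $k\in I_q$ implies $k+q-1\in I_q$. Take the product of a cover with $\mathbb F_q$, and cut one member into $q$ slices along the new coordinate. □

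A *blocking set* of a projective space $\mathrm{PG}(d,q)$ is a set of points meeting every hyperplane. By duality, minimal blocking sets correspond to irredundant covers of $\mathrm{PG}(d,q)$ by hyperplanes.

**Lemma 4** *If some $\mathrm{PG}(d,q)$, $d\ge2$, has a minimal blocking set of size $k$ or $k+1$, then $k\in I_q$. The converse holds for $2\le k\le2q-2$.*

*Proof.* An irredundant cover of $\mathrm{PG}(d,q)$ by $b$ hyperplanes gives an irredundant cover of $\mathbb F_q^{d+1}$ of size $b$. Declaring one member to be the hyperplane at infinity gives one of $\mathbb F_q^d$ of size $b-1$.

Conversely, take an irredundant cover of $\mathbb F_q^d$ of size $k$, where $2\le k\le 2q-2$. By adding coordinates we may assume $d\ge2$. No member is the whole space. We show that every member is a hyperplane, using the polynomial argument of Brouwer and Schrijver [BS78].

Suppose that a member $F$ has codimension at least two, and let $y$ be a private point of $F$. For each other member, choose an affine function that vanishes on it but not at $y$. Their product $f$ has degree at most $2q-3$ and vanishes outside $F$. Take a plane that meets $F$ only in $y$. The sum of $f$ over this plane is $f(y)\ne0$. But every polynomial of degree less than $2q-2$ sums to zero over $\mathbb F_q^2$, a contradiction.

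Now take the projective closures of the $k$ hyperplanes. If they do not cover the hyperplane at infinity, add it. The result is an irredundant cover of $\mathrm{PG}(d,q)$ by $k$ or $k+1$ hyperplanes. □

We use the following theorem of Szőnyi and Weiner [SW01, Theorem 2.7]. If $q$ is a power of an odd prime $p$, then a minimal blocking set with fewer than $3(q+1)/2$ points meets every subspace in zero or $1\bmod p$ points. A minimal blocking set stays one when its space is embedded in a larger space, so its own size is $1\bmod p$. For planes of prime order, the resulting gap in the sizes is due to Blokhuis [Blo94].

**Lemma 5** *Let $p$ be an odd prime. Then $I_p$ contains $p$, $p+1$, $(3p+1)/2$ and $(3p+3)/2$. It contains no $k$ with $p+2\le k\le(3p-1)/2$.*

*Proof.* A line is a minimal blocking set of size $p+1$.

Next, consider in $\mathrm{PG}(2,p)$ the lines $x=0$, $y=0$, $z=0$, and the lines $x=sy$, $y=sz$, $z=sx$ for all nonzero squares $s$. This is the dual of the classical projective triangle. The lines cover the plane, because three nonsquares $x/y$, $y/z$, $z/x$ cannot have product 1. Each line has a point whose ratio $y/z$, or cyclically, is a nonsquare, and this point is private. There are $3(p+1)/2$ lines, so Lemma 4 gives the four values.

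In the excluded range, we have $k\le2p-2$. Both $k$ and $k+1$ are less than $3(p+1)/2$, and neither is $1\bmod p$. Apply Lemma 4 and [SW01]. □

We do not have a closed description of $I_q$ for general $q$. For any given $q$, however, it is found by a finite search. Indeed, a cover of size $k$ pulls back to $\mathbb F_q^{k-1}$ along an affine map that sends an affine basis to the $k$ private points.

## 4 Polynomial time k-mmg algorithm

The algorithm uses the same pullback, with sample words as the private points. For each $b\in I_q$ with $b\le3q-3$, store an irredundant cover $G_1,\dots,G_b$ of some $\mathbb F_q^d$, with private points $y_1,\dots,y_b$. This table has constant size.

Call a flat *large* if its dimension is at least $3q-4$. If $F=\langle S\cap F\rangle$ is large, then $S\cap F$ contains affinely independent words $w_1,\dots,w_b$. Choose an affine map $\pi:F\to\mathbb F_q^d$ with $\pi(w_i)=y_i$, and put
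$$PULL(F,b)=\{\pi^{-1}(G_1),\dots,\pi^{-1}(G_b)\}.$$
These $b$ flats cover $F$, and $w_i$ lies only in the $i$-th.

**Algorithm 1:** Computing a $k$-mmg of $S$, for $k\in I_q$

```
procedure AMMG(k, S)
begin
1   P := {<S>};
2   while k - |P| >= 3q - 3 and P has a large member F do
3      Choose a position at which the words of S in F disagree;
4      Group them by that letter; replace F by the hulls of the groups;
    end while;
5   if P has a large member F then
6      Replace F by PULL(F, k - |P| + 1);  P := NF(P, S);
    else
7      while some F in P can be replaced by a set of proper subflats,
          possibly empty, keeping P a covering with |P| <= k do
8         Make the replacement;
       end while;
9   Output P;
end;
```

**Theorem 6** *Fix $q$. Given $k\in I_q$ and a sample $S$, Algorithm 1 computes a $k$-mmg of $S$ in time polynomial in $\|S\|$ and $k$.*

*Proof.* During the first loop, the members of $P$ are disjoint and each is the hull of its sample words. An iteration increases $|P|$ by at least $1$ and at most $q-1$. So there are fewer than $|S|$ iterations, and $|P|\le k$ throughout.

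Suppose that Line 6 is reached, and put $b=k-|P|+1$. The exit condition gives $b\le3q-3$. If the loop never ran, then $b=k\in I_q$. Otherwise $b\ge2q-1$, and $b\in I_q$ by Lemma 3. The replacement thus gives a reduced covering with exactly $k$ members, and Lemma 2 applies.

Suppose that Line 7 is reached. Every member now has at most $M$ subflats, for a constant $M$ depending only on $q$. So the loop condition can be tested in polynomial time. The sum of $(M+1)^{\dim F}$ over $F\in P$ is initially $O(|S|)$, and each replacement decreases it. When the loop stops, $P$ is reduced, and it is a $k$-mmg by Lemma 1. □

## 5 Hard samples

To prove hardness, we need samples of two kinds. The first kind lies on two hyperplanes. The second cannot be covered by $k$ flats without covering the whole space.

Sets that do not lie on two hyperplanes through the origin correspond to intersecting codes [BSS24]. Sets that meet all flats of a given codimension are called affine blocking sets [BDGP24]. Over the reals, deciding whether two hyperplanes cover a set is NP-hard [BFG+25]. Exact hardness of this sort is not enough here, because a $k$-mmg algorithm may return a covering with more than two members.

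Our construction uses linear functionals that imitate evaluation at a satisfying assignment, as in Khot and Saket [KS14]. Guruswami, Ren and Tang [GRT26] use them to prove a gap for matrix rank. Their argument treats the first nonzero level separately, and decodes an assignment from a level at which growth stops. Lemmas 7 and 8 follow the same plan, with a different quantity in place of rank.

Fix $q$ and $k$, and put $R=q^{k+1}$ and $d=4R$. Let $\varphi$ be a 3-CNF formula in $z_1,\dots,z_\nu$. We assume that each clause $C$ has three distinct variables, forming a triple $z_C$, and that every variable occurs. A point of $\mathbb F_q^\nu$ is read as a truth assignment, with $0$ as false and all other letters as true.

For a tuple $\ell=(\ell_1,\dots,\ell_t)$ of affine functions on $\mathbb F_q^\nu$ and $a\in\mathbb F_q^t$, write
$$[\ell=a]=\prod_{i=1}^t\bigl(1-(\ell_i-a_i)^{q-1}\bigr)$$
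for the $\mathbb F_q$-valued indicator function of the system $\ell=a$. Let $A_t$ be the linear span of these functions over tuples of length at most $t$. Let $B\subseteq A_d$ be the span of the functions $[\ell=a,\ z_C=b]$, where $\ell$ has length at most $d-3$ and $b\in\mathbb F_q^3$ falsifies the clause $C$.

**Definition 4** A *pseudo-solution* is a linear map $E:A_d\to\mathbb F_q$ that vanishes on $B$. For a tuple $\ell$ of length at most $d$, let
$$\mathrm{supp}(\ell)=\{a\mid E[\ell=a]\ne0\}.$$
An affine function $g$ is *blind* to $E$ if $E([g=0]\,h)=0$ for all $h\in A_{d-1}$.

Evaluation at a satisfying assignment is a nonzero pseudo-solution. If $(\ell,\ell')$ has length at most $d$, then
$$E[\ell=a]=\sum_bE[\ell=a,\ \ell'=b].\tag{1}$$
In particular, every point of $\mathrm{supp}(\ell)$ extends to a point of $\mathrm{supp}(\ell,\ell')$.

**Lemma 7** *Let $\varphi$ be unsatisfiable and $E$ a pseudo-solution. If $\ell$ has length at most $d-3$ and nonempty support, then $|\mathrm{supp}(\ell,z_C)|>|\mathrm{supp}(\ell)|$ for some clause $C$.*

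*Proof.* Suppose not, and fix $a\in\mathrm{supp}(\ell)$. For each clause $C$, the point $a$ has exactly one extension $(a,b_C)$ in $\mathrm{supp}(\ell,z_C)$.

Let $z_i$ occur in $C$. By (1), $E[\ell=a,\ z_i=c]$ is nonzero for exactly one $c$, namely the value that $b_C$ gives to $z_i$. This description of $c$ does not mention $C$. Hence the triples $b_C$ are the restrictions of one assignment. Since $E$ vanishes on $B$, no $b_C$ falsifies $C$. So $\varphi$ is satisfiable, a contradiction. □

**Lemma 8** *Let $\varphi$ be unsatisfiable and $E$ a nonzero pseudo-solution. A uniformly random affine function is blind to $E$ with probability less than $q^{-k}$.*

*Proof.* Let $r$ be least such that $E$ is nonzero on $A_r$. We bound the probability by $(q-1)/R$, which is less than $q^{-k}$. Adding an independent random function to a uniform one leaves it uniform. So in each case it suffices to fix an arbitrary affine function $g_0$ and perturb it at random.

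**Case 1: $r\ge R$.** After shifting constants, there is a tuple $\ell$ of length $r$ with $E[\ell=0]\ne0$. Put $g=g_0+\sum_ic_i\ell_i$, with the $c_i$ independent and uniform.

Let $h_i$ be the indicator of the equations $\ell_j=0$, $j\ne i$. Then $h_i\in A_{r-1}$, so $E(h_i)=0$. Also
$$[g=0]\,h_i=[g_0+c_i\ell_i=0]\,h_i,$$
which depends only on $c_i$. We have the identity
$$\sum_{c\in\mathbb F_q}[g_0+c\,\ell_i=0]=1-[\ell_i=0].$$
Indeed, exactly one $c$ contributes at a point where $\ell_i\ne0$, and either none or all $q$ contribute at a point where $\ell_i=0$. Multiplying by $h_i$ and applying $E$ gives
$$\sum_{c\in\mathbb F_q}E\bigl([g_0+c\,\ell_i=0]\,h_i\bigr)=-E[\ell=0]\ne0.$$
So for each $i$, some value of $c_i$ prevents $g$ from being blind. The probability that $g$ is blind is at most $(1-1/q)^R\le(q-1)/R$.

**Case 2: $r<R$.** Start from a tuple of length $r$ with nonempty support, and apply Lemma 7 a total of $R-1$ times. We get a tuple $\ell$ of length at most $d-4$ whose support contains distinct points $a^1,\dots,a^R$. By (1), there are letters $y_j$ with $E[\ell=a^j,\ g_0=y_j]\ne0$.

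Put $g=g_0+c_0+\sum_ic_i\ell_i$, with independent uniform coefficients. Consider the $R$ events
$$y_j+c_0+\sum_ic_ia^j_i=0\qquad(1\le j\le R).$$
If the $j$-th occurs, then $[g=0][\ell=a^j]=[\ell=a^j,\ g_0=y_j]$, so $g$ is not blind. Each event has probability $1/q$. They are pairwise independent, because the $a^j$ are distinct. By Chebyshev's inequality, none occurs with probability at most $(q-1)/R$. □

There are exponentially many affine functions. The following standard fact lets us keep only polynomially many. Call a vector *$s$-sparse* if it has at most $s$ nonzero coordinates.

**Lemma 9** *Let $\Psi:\mathbb F_q^M\to\mathbb F_q^N$ be given by polynomials of degree at most $D$.*

1. *The values of $\Psi$ at $D$-sparse vectors span the same space as all its values.*
2. *A flat of codimension at most $k$ that contains a value of $\Psi$ contains its value at a $kD(q-1)$-sparse vector.*

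*Proof.* A nonzero function of degree at most $s$ is nonzero at some $s$-sparse vector. To see this, reduce it modulo $x_i^q-x_i$, choose a monomial that occurs, and set all variables outside that monomial to zero. The remaining reduced polynomial is nonzero, so it is a nonzero function.

For Part 1, apply this to the composition of a linear functional with $\Psi$. For Part 2, use the indicator of the flat, which has degree at most $k(q-1)$. □

**Theorem 10** *Fix $q$ and $k$. From $\varphi$ one can compute in polynomial time a sample $S\subseteq\mathbb F_q^n$ with the following properties.*

1. *If $\varphi$ is satisfiable, then $S\subseteq H_1\cup H_2\ne\mathbb F_q^n$ for two hyperplanes $H_1,H_2$.*
2. *If $\varphi$ is unsatisfiable, then any at most $k$ flats that cover $S$ cover $\mathbb F_q^n$.*

*Proof.* We store functions as reduced polynomials. The members of $A_d$ have degree at most $d(q-1)$, so they have polynomially many coefficients. The coefficients of $[\ell=a]$ are polynomials of bounded degree in those of $\ell$ and $a$. By Lemma 9(1), we can compute bases of $A_{d-1}$, $A_d$ and $B$ in polynomial time.

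Put $V=A_d/B$. If $V=0$, there is no nonzero pseudo-solution, so $\varphi$ is unsatisfiable, and we output $S=\mathbb F_q^1$. Otherwise, identify $V\times V$ with $\mathbb F_q^n$. For an affine function $g$ and $h,h'\in A_{d-1}$, define
$$\Phi(g,h,h')=\bigl([g=0]\,h+B,\ \ [g=1]\,h'+B\bigr).$$
This map has degree at most $q$ in the coefficients of $g$ and the coordinates of $h,h'$. Let $S$ be the set of its values at $kq(q-1)$-sparse parameter vectors. It is computable in polynomial time.

Suppose that $z^*$ satisfies $\varphi$. Evaluation at $z^*$ is well defined on $V$. Let $H_1$ and $H_2$ consist of the pairs whose first, respectively second, component vanishes at $z^*$. Since $g(z^*)$ cannot be both $0$ and $1$, every value of $\Phi$ lies in $H_1\cup H_2$. The pair $(1+B,1+B)$ does not. This proves Part 1.

Now suppose that $\varphi$ is unsatisfiable.

**Claim.** $S$ meets every flat of codimension at most $k$.

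Such a flat is a fibre of a surjective linear map $\Lambda:V\times V\to\mathbb F_q^j$, with $j\le k$. For fixed $g$, the values $\Phi(g,h,h')$ form a linear subspace $U_g$. A nonzero linear combination of the coordinates of $\Lambda$ is given by a pair $(E,E')$ of pseudo-solutions, not both zero. It vanishes on $U_g$ only if $g$ is blind to $E$ and $g-1$ is blind to $E'$. By Lemma 8, this has probability less than $q^{-k}$ for a random $g$.

There are fewer than $q^k$ nonzero combinations. So for some $g$, none of them vanishes on $U_g$, which means that $\Lambda(U_g)=\mathbb F_q^j$. The flat therefore contains a value of $\Phi$, and the claim follows from Lemma 9(2).

Finally, suppose that at most $k$ flats $F_i$ miss a point $y$. Choose affine functions $f_i$ that vanish on $F_i$ and satisfy $f_i(y)=1$. The equations $f_i=1$ define a flat of codimension at most $k$, disjoint from every $F_i$. By the claim it contains a word of $S$, so the $F_i$ do not cover $S$. □

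## 6 The dichotomy

We call a search problem NP-hard if 3-SAT can be decided in polynomial time with one call to any procedure that solves it.

**Theorem 11** *Fix $q$ and $k\ge1$. For affine patterns over $\mathbb F_q$ and samples whose words have a common length, a $k$-mmg is polynomial time computable if $k\in I_q$. It is NP-hard to compute if $k\notin I_q$.*

*Proof.* The first part is Theorem 6. Let $k\notin I_q$, take $S$ from Theorem 10, and let $P$ be any $k$-mmg of $S$. We show that $L(P)=\mathbb F_q^n$ iff $\varphi$ is unsatisfiable. This equality can be tested by inclusion and exclusion over at most $2^k$ intersections.

If $\varphi$ is unsatisfiable, the equality holds by Theorem 10(2). Suppose that $\varphi$ is satisfiable and that $L(P)=\mathbb F_q^n$. Since $P$ is reduced, it is an irredundant cover. So $|P|\in I_q$, and therefore $|P|<k$.

Some $F\in P$ contains a point outside $H_1\cup H_2$. The sets $F\cap H_1$ and $F\cap H_2$ are proper subflats of $F$ or empty, and they cover $S|F$. As $k-|P|+1\ge2$, Lemma 1 shows that $P$ is not a $k$-mmg, a contradiction. □

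Lemmas 3 and 5 now give the table in Section 1, and the following alternation.

**Corollary 12** *Over $\mathbb F_p$, with $p\ge5$ prime and words of a common length, computing a $k$-mmg is*

- *NP-hard for $2\le k\le p-1$;*
- *polynomial for $k=p$ and $k=p+1$;*
- *NP-hard for $p+2\le k\le(3p-1)/2$;*
- *polynomial for $k=(3p+1)/2$, for $k=(3p+3)/2$, and for all $k\ge2p-1$.* □

The dichotomy extends to alphabets of any size. Affine patterns with coefficients in $\mathbb Z_m$ describe the cosets of subgroups of $\mathbb Z_m^n$. Their hulls are again polynomial time computable, and Lemmas 1 and 2 hold with the same proofs.

**Corollary 13** *Fix $m\ge2$ and $k\ge1$. For affine patterns over $\mathbb Z_m$ and words of a common length, a $k$-mmg is polynomial time computable if $k\in I_p$ for every prime $p$ dividing $m$. Otherwise it is NP-hard to compute.*

*Proof.* Suppose that $k\in I_p$ for all such $p$, and write $\langle S\rangle=w+H$. The image of $S-w$ affinely spans the $\mathbb F_p$-space $H/pH$. If this space has dimension at least $k-1$ for some $p$, pull back an irredundant cover of size $k$ as in Section 4, and apply Lemma 2. Otherwise $H$ is generated by at most $k-2$ elements. Then $|H|\le m^{k-2}$, and we search the subcosets of $w+H$ exhaustively.

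If $k\notin I_p$, embed $\mathbb F_p^n$ in $\mathbb Z_m^n$ by multiplication by $m/p$. Each member of a $k$-mmg is the hull of its sample words, so it lies in the embedded copy. The $k$-mmgs over $\mathbb Z_m$ are thus those over $\mathbb F_p$, and Theorem 11 applies. □

For words of decimal digits, for example, the hard values are again $2,3,4$ and $7$.

The tractable cases depend on the freedom to choose which $k$-mmg to return. Recognizing a given one remains hard.

**Corollary 14** *For $q\ge3$ and every fixed $k\ge2$, deciding whether a given $P$ is a $k$-mmg of a given sample is coNP-complete.*

*Proof.* A smaller covering certifies that a covering is not minimal, so the problem is in coNP.

Take $S\subseteq\mathbb F_q^n$ from Theorem 10, and append $k-2$ zeros to every word. Add $k-2$ words outside the flat $X=\mathbb F_q^n\times\{0\}^{k-2}$. Let $P$ consist of $X$ and these words. By Lemma 1, $P$ fails to be a $k$-mmg iff at most two proper subflats of $X$ cover $S$. They do if $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, they would have to cover $X$, which is impossible for $q\ge3$. □

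## 7 Inference of unions from positive data

So far we have used one generalization system for each length, with algorithms that are uniform in the length. To match the framework of [ASO93] literally, let $\mathcal A_q$ be the single system consisting of the flats of all the spaces $\mathbb F_q^n$, $n\ge1$, and a greatest element $\top$ that covers every word.

Put $size(\top)=0$ and $size(F)=2n-\dim F$ for $F\subseteq\mathbb F_q^n$. This size grows under refinement, like the size of patterns in [ASO93, Definition 7], and it is polynomially related to the length of a description. So $\mathcal A_q$ is an efficient generalization system, and Fact 1 holds for it.

An inference machine reads an enumeration of an unknown language and outputs a guess after each word. It identifies the language if its guesses converge to a correct description. It is *consistent* if every guess covers the words read so far. It is *conservative* if it changes a guess only when a new word lies outside it.

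**Theorem 15** *Let $q$ be a prime power and $k\ge2$. Unless $\mathrm P=\mathrm{NP}$, no consistent and conservative machine with polynomial update time identifies the unions of at most $k$ languages of $\mathcal A_q$, using such unions as guesses. This holds even if all target languages consist of words of a common length.*

*Proof.* Give the machine the sample $S$ of Theorem 10, one word at a time. Let $P$ be its last guess. If $\varphi$ is unsatisfiable, consistency gives $\mathbb F_q^n\subseteq L(P)$.

If $\varphi$ is satisfiable, continue the input as an enumeration of $H_1\cup H_2$. Were $\mathbb F_q^n\subseteq L(P)$, the machine would keep $P$ forever and fail to identify $H_1\cup H_2$. So testing $\mathbb F_q^n\subseteq L(P)$ decides satisfiability. □

The alternation in Corollary 12 needs a common length. In $\mathcal A_q$, words of other lengths can use up part of the budget.

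**Theorem 16** *In $\mathcal A_2$, a $k$-mmg is polynomial time computable for every $k$. In $\mathcal A_q$ with $q\ge3$, it is NP-hard to compute for every $k\ge2$.*

*Proof.* Let $q=2$. If more than $k$ lengths occur in the sample, then $\{\top\}$ is the only covering. Otherwise, start with one hull for each length. While there are fewer than $k$ members and one of them is not a point, split it in two as in Lines 3 and 4 of Algorithm 1. We end with only points, or with $k$ disjoint flats that are the hulls of their sample words. In both cases Lemma 1 gives minimality.

Let $q\ge3$. To a sample $S\subseteq\mathbb F_q^n$, add $k-2$ words of distinct new lengths. The $k-1$ hulls form a covering below $\{\top\}$, so no $k$-mmg contains $\top$. A $k$-mmg therefore has one member for each new word, and its other members form a 2-mmg of $S$. Since $2\notin I_q$, Theorem 11 applies. □

These theorems show that both hypotheses of [ASO93] are needed, assuming $\mathrm P\ne\mathrm{NP}$. For $q>k\ge2$, the system $\mathcal A_q$ is efficient and satisfies Conditions 1 and 2, yet both $k$-mmg and inference are intractable. So Condition 3 cannot be removed from Theorem 8 or Corollary 9 of that paper.

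The system $\mathcal A_2$ satisfies Condition 1 and has a polynomial time $k$-mmg algorithm, yet inference is intractable for $k\ge2$. So compactness cannot be removed from Theorem 5 of that paper. The same system shows that a polynomial time $k$-mmg algorithm can exist for every $k$ when Condition 3 fails.
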